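# Admissibility in the White Noise Model: A Bayesian Characterization for Arbitrary Parameter Sets and Almost Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the signal in the Gaussian white noise model under integrated squared error, with an arbitrary parameter set $\Theta\subset\ell_2$. We show that every admissible estimator is the posterior mean of a $\sigma$-finite prior on the space of all sequences, unique up to a factor. This prior may give no mass to $\ell_2$. However, its marginal has a finite density with respect to pure noise, its associated Markov chain is recurrent, and no test distinguishes it from $\Theta$.

Conversely, for each prior the (real) sample sizes at which these three conditions hold form an interval, and the posterior mean is admissible at Lebesgue almost every point of that interval. Nothing is assumed about the risk or the smoothness of the estimator. The exceptional set cannot be omitted: for any null set of sample sizes, some proper prior on $\ell_2$ has a posterior mean with infinite risk at all of them.

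As an application we find the exact boundary of admissibility, at every sample size, for power-law scale mixtures of Gaussian series priors.

*AMS subject classifications.* Primary 62C07, 62C15; secondary 62G05.

*Key words and phrases.* White noise, admissibility, complete class, generalized Bayes, recurrence.

## 1. Introduction

Zhao (2000) showed that a Gaussian prior whose Bayes estimator attains the minimax rate over Sobolev balls cannot be supported on the Sobolev space. She also examined priors, due to Mandelbaum (1984), that give probability zero even to $\ell_2$. Her results raise a basic question. Which priors does a nonparametric problem call for, and in what sense must they live on the parameter set? We study the decision-theoretic form of this question, which asks for the priors that generate the admissible estimators.

For a normal mean in finite dimensions there is a classical answer. Admissible estimators are generalized Bayes [Sacks (1963), Brown (1971)]. Brown showed that a diffusion attached to the prior must be recurrent, and that recurrence is sufficient under a boundedness condition. See Srinivasan (1981) for extensions, Johnstone (2019) for a survey and Roshka (2026) for recent work. Eaton (1992) gave a sufficient condition for admissibility in terms of a Markov chain.

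In infinite dimensions the closest result we know is that of Mandelbaum (1984). A linear estimator is admissible on $\ell_2$ if and only if it is symmetric and Hilbert–Schmidt, with eigenvalues in $[0,1]$ of which at most two equal 1. Yano and Komaki (2017) study approximate admissibility over Sobolev balls. Duanmu, Roy and Schrittesser (2021) characterize admissibility in general decision problems by means of nonstandard priors.

We treat all estimators and all parameter sets $\Theta\subset\ell_2$, using ordinary $\sigma$-finite priors on $\mathbb R^{\mathbb N}$. Three properties of a prior at sample size $n$ enter.

- It is *regular* if its marginal has a finite density with respect to pure noise.
- It is *recurrent* if Eaton's chain is recurrent, in the Dirichlet form sense.
- It is *compatible with* $\Theta$ if every test of the hypothesis $\theta\in\Theta$ has power at most its size, almost everywhere under the prior.

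Theorem 4.1 shows that every admissible estimator is Bayes for an essentially unique prior with these properties. Theorem 5.1 gives the converse for almost every $n$. Thus compatibility is the notion of support that admissibility requires.

Several features have no finite-dimensional counterpart. The priors live on the Sobolev spaces of order below $-1/4$, and this order is sharp (Proposition 3.2). Compatibility depends on $n$, so that more data can destroy admissibility (Example 5.1). Even a proper prior supported on the parameter space can yield inadmissible estimators. This happens only for a null set of $n$, but that set can contain any prescribed null set (Theorem 5.2).

The proofs start from the methods of Stein (1955) and Blyth (1951). We also use the identity between Kullback–Leibler risk and quadratic risk integrated over noise levels, found in George, Liang and Xu (2006) and Brown, George and Xu (2008). Proper regular priors are the randomized shifts that Shamov (2016) identified with subcritical Gaussian multiplicative chaos. Formula (3.1) is a form of his defining relation, and Proposition 3.1 is in the spirit of his approximation theorem. The main new tool is Lemma 5.1, a dimension-free estimate that turns a Hellinger approximation into a bound on integrated Bayes regret. Its last step is modeled on Caccioppoli's inequality.

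Section 2 describes the model and Section 3 the priors. Section 4 proves the complete class theorem and Section 5 its converse. Section 6 treats compound Gaussian priors.

## 2. White noise model

After expansion in an orthonormal basis, the observations are $y_i=\theta_i+n^{-1/2}\varepsilon_i$, with independent standard normal $\varepsilon_i$. The sample size $n$ is any positive real number. We place all sample sizes on one probability space by writing

$$X_t=t\theta+W_t,\qquad t\ge0,$$

where the coordinates of $W$ are independent Brownian motions. Then $X_n$ is distributed as $(ny_i)$.

This makes sense for every $\theta$ in $\Omega=\mathbb R^{\mathbb N}$, which carries the product topology. Let $P_\theta$ be the law of the path and $(\mathcal F_t)$ its filtration. Let $P^n_\theta$ be the law of $X_n$, and put $\gamma_n=P_0^n$. Given $X_t$, the path on $[0,t]$ is a Brownian bridge whose law does not involve $\theta$. We refer to this fact as *sufficiency*. For $\theta\in\ell_2$,

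$$\frac{dP_\theta^n}{d\gamma_n}(x)=\exp\{\langle\theta,x\rangle-n\|\theta\|^2/2\}.$$

An estimator is a Borel map $\delta:\Omega\to\Omega$, identified up to $\gamma_n$-null sets. Its risk at $\theta\in\ell_2$ is

$$R_n(\theta,\delta)=E_\theta\|\delta(X_n)-\theta\|^2\in[0,\infty].$$

Throughout, $\Theta$ is a nonempty subset of $\ell_2$. An estimator is *admissible on* $\Theta$ if no other estimator has risk at most as large on all of $\Theta$ and smaller somewhere. We write $E_q=\{\theta:\sum i^{2q}\theta_i^2<\infty\}$ for the Sobolev spaces and $e_i$ for the unit vectors.

Let $\nu$ be a finite measure with finite support in $\ell_2$. Its marginal has density $g=\int(dP_\theta^n/d\gamma_n)\,d\nu$, and its Bayes estimator $\delta_n^\nu=\nabla\log g$ is bounded. For every estimator $\delta$,

$$\int R_n(\theta,\delta)\,d\nu=\int R_n(\theta,\delta_n^\nu)\,d\nu+\int\|\delta-\delta_n^\nu\|^2g\,d\gamma_n. \tag{2.1}$$

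We use two standard facts about Gaussian product measures. The first is the zero–one law: a function that is a.e. invariant under every finitely supported shift is a.e. constant. The second is the Poincaré inequality

$$\operatorname{Var}_\theta F(X_n)\le n\,E_\theta\|\nabla F(X_n)\|^2. \tag{2.2}$$

It holds whenever, on almost every line parallel to each $e_i$, the function $F$ agrees a.e. with a locally absolutely continuous function with derivative $\partial_iF$. This version follows from the one-dimensional one by the Efron–Stein inequality and truncation.

## 3. Priors outside the parameter space

A *prior* is a nonzero $\sigma$-finite Borel measure $\pi$ on $\Omega$. Let $Q=\pi(d\theta)P_\theta$ be the joint measure of the parameter and the data. We write $Q[\,\cdot\,]$ for integrals against $Q$, and similarly for other measures.

**DEFINITION 3.1.** The prior is *regular at* $n$ if $\int P_\theta^n\,\pi(d\theta)=m_n\gamma_n$ with $m_n<\infty$ a.e.

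In that case $Q$ disintegrates with respect to $X_n$, which gives a proper posterior $\pi_n(d\theta\mid x)$.

**DEFINITION 3.2.** For a prior that is regular at $n$, and $u\in L^2(\pi)$, let

$$\mathcal D_n(u)=\min_f Q\big[(u(\theta)-f(X_n))^2\big].$$

The minimum is attained at $f=E[u(\theta)\mid X_n]$. The prior is *recurrent at* $n$ if there are $u_j\in L^2(\pi)$ with $0\le u_j\le1$, $u_j\to1$ $\pi$-a.e. and $\mathcal D_n(u_j)\to0$.

Here $\mathcal D_n$ is the Dirichlet form of Eaton's chain, which draws data given the current parameter and then draws a new parameter from the posterior. A proper regular prior is recurrent, as $u_j=1$ shows.

**DEFINITION 3.3.** The prior is *compatible with* $\Theta$ *at* $n$ if, for every Borel $\phi:\Omega\to[0,1]$,

$$E_\theta\phi(X_n)\le\sup_{\eta\in\Theta}E_\eta\phi(X_n)\qquad\text{for $\pi$-a.e. }\theta.$$

**LEMMA 3.1.** *Let $\pi$ be regular at $n$. Then $m_n>0$ a.e., and the coordinatewise posterior mean $\delta_n^\pi$ exists a.e. It equals $\nabla\log m_n$ in the sense required for* (2.2), *and it determines $\pi$ up to a constant factor.*

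PROOF. Write $m=m_n$. Let $h$ be finitely supported, let $\Phi\ge0$, and put $c_h(x)=\exp\{\langle h,x\rangle/n-\|h\|^2/2n\}$. For every $\theta\in\Omega$,

$$e^{\langle h,\theta\rangle}E_\theta\Phi(X_n+h)=E_\theta(\Phi c_h)(X_n).$$

The $\pi$-integral of the right side is $\int\Phi c_hm\,d\gamma_n=\int(\Phi m)(x+h)\,\gamma_n(dx)$. Hence

$$m(x+h)=m(x)\int e^{\langle h,\theta\rangle}\pi_n(d\theta\mid x)\qquad\text{a.e.} \tag{3.1}$$

The set $\{m=0\}$ is therefore shift invariant, and it is null by the zero–one law.

By Fubini's theorem, for a.e. $x$ the identity (3.1) holds with $h=re_i$ for a.e. real $r$. So the posterior Laplace transform of $\theta_i$ is finite everywhere. It follows that $r\mapsto\log m(x+re_i)$ agrees a.e. with an analytic function whose derivative at zero is the posterior mean of $\theta_i$.

If two regular priors have the same posterior mean, the ratio of their marginal densities is a.e. constant by the zero–one law. By (3.1) with rational $h$, their posteriors agree. So their joint measures are proportional. □

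**LEMMA 3.2.** *Let $0<s<T$.*

(a) *If $\pi$ is compatible with $\Theta$ at $T$, then $\int P_\theta^T\,d\pi\ll\gamma_T$, and $\pi$ is compatible with $\Theta$ at every $t<T$. For every probability $\rho\ll\pi$, the marginal $\int P_\theta^T\,d\rho$ is a total variation limit of finite mixtures of the $P^T_\eta$, $\eta\in\Theta$.*

(b) *If $\pi$ is regular at $s$ and $\int P^T_\theta\,d\pi\ll\gamma_T$, then $\pi$ is regular at every $t\in[s,T]$. The marginal of $Q$ on $\mathcal F_t$ is $m_t(X_t)P_0$.*

(c) *If $\pi$ is regular at $s$ and $T$ and recurrent at $s$, then it is recurrent at $T$.*

PROOF. (a) Absolute continuity follows by taking $\phi$ to be the indicator of a null set. By sufficiency, any test based on $X_t$ has the same power function as some test based on $X_T$. If the last assertion failed, the Hahn–Banach theorem in $L^1(\gamma_T)$ would give a test $\phi$ with $\int E_\theta\phi\,d\rho>\sup_\Theta E_\eta\phi$. [This is the separation argument of Le Cam and Kraft; see Kraft (1955).]

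(b) The marginal at $T$ has a density $m_T$ with values in $[0,\infty]$. By sufficiency the marginal on $\mathcal F_T$ is $m_T(X_T)P_0$. Its density on $\mathcal F_t$ is $E_0[m_T(X_T)\mid\mathcal F_t]$, which is a function of $X_t$. This is finite for $t=s$, and hence for all $t\in[s,T]$.

(c) Averaging $f(X_s)$ over the bridge given $X_T$ shows that $\mathcal D_T\le\mathcal D_s$. □

For convex parameter sets, such as Sobolev spaces, balls and shape-constrained cones, compatibility comes down to linear inequalities. If $\pi$ is regular at $T$ and $h\in\ell_2$, then $\sum h_ix_i$ converges $P_\theta^T$-a.s. for $\pi$-a.e. $\theta$. Hence $\langle h,\theta\rangle=\sum h_i\theta_i$ converges $\pi$-a.e. Consider the condition

$$\text{for every }h\in\ell_2,\qquad\langle h,\theta\rangle\le\sup_{\eta\in\Theta}\langle h,\eta\rangle\quad\text{for $\pi$-a.e. }\theta. \tag{3.2}$$

It is vacuous when $\Theta=E_q$ with $q\ge0$.

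**PROPOSITION 3.1.** *Let $\Theta$ be convex and let $\pi$ be regular at $T$. Compatibility at $T$ implies* (3.2), *and* (3.2) *implies compatibility at every $t<T$.*

PROOF. For the first assertion use the test $\mathbf 1\{\langle h,x\rangle>0\}$.

For the second, let $A_K=\{\theta:P_\theta(m_T(X_T)\le K)\ge\frac12\}$. These sets exhaust $\pi$, and $\pi(A_K)\le2K$. Take $A\subset A_K$ with $\pi(A)>0$. Let $\rho=\pi(\cdot\mid A)$, and let $g$ be its marginal density at $t$. It suffices to show that $\int\phi g\,d\gamma_t\le\sup_\Theta E_\eta\phi(X_t)$ for every test $\phi$.

We first show that $g$ has finite entropy. Put $w_\theta=P_\theta(m_T(X_T)\le K\mid X_t)$. The reverse hypercontractive inequality of Borell (1982) gives, for every event $B\in\sigma(X_T)$,

$$E_\theta\log P_\theta(B\mid X_t)\ge\frac{T}{T-t}\log P_\theta(B).$$

So $E_\theta\log w_\theta\ge-T\log2/(T-t)$ on $A$. The function $g\,E_\rho[w_\theta\mid X_t]$ is the density of $X_t$ under the $\rho$-marginal restricted to $\{m_T(X_T)\le K\}$, and so it is at most $K/\pi(A)$. Jensen's inequality now gives

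$$\int g\log g\,d\gamma_t\le\log\frac K{\pi(A)}+\frac{T\log2}{T-t}.$$

Finite entropy and Gaussian tails imply $\int|\langle h,x\rangle|g\,d\gamma_t\le C\|h\|$, and hence $\int|\langle h,\theta\rangle|\,d\rho\le C'\|h\|$. Thus each set $B$ with $\rho(B)>0$ has a barycenter $v_B\in\ell_2$, defined by $\langle h,v_B\rangle=E_\rho[\langle h,\theta\rangle\mid B]$. By (3.2), $v_B$ lies in the closure $\overline\Theta$.

Take increasing finite partitions that generate the Borel sets of $\Omega$. Let $\theta^k$ be the barycenter of the cell of the $k$th partition containing $\theta$, and let $g_k$ be the density of $t\theta^k+W_t$. The function $\log g_k$ is a convex Lipschitz function of finitely many functionals $\langle v_B,x\rangle$. By conditional Jensen,

$$\int g_k\log g_k\,d\gamma_t\le\int g\log g_k\,d\gamma_t\le\int g\log g\,d\gamma_t .$$

So the $g_k$ are uniformly integrable. Also $\theta^k\to\theta$ coordinatewise a.s., so $g_k\gamma_t\to g\gamma_t$ weakly. Together these give $\int\phi g_k\,d\gamma_t\to\int\phi g\,d\gamma_t$ for every test $\phi$. Each term of this sequence is at most $\sup_{\overline\Theta}E_\eta\phi=\sup_\Theta E_\eta\phi$. □

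**PROPOSITION 3.2.** *A prior that is regular at some $n$ is concentrated on $E_{-q}$ for every $q>1/4$. There is a regular prior that gives no mass to $E_{-1/4}$ and whose Bayes estimator is admissible on $\ell_2$.*

PROOF. The series $\sum i^{-2q}(x_i^2-n)$ converges $\gamma_n$-a.e. Hence, for $\pi$-a.e. $\theta$, the series $\sum i^{-2q}(n^2\theta_i^2+2n\theta_iW_{n,i})$ converges a.s. Replacing $W$ by $-W$ and adding shows that $\theta\in E_{-q}$.

For the second assertion take independent $\theta_i\sim N(0,\tau_i^2)$ with $\tau_i^2=i^{-1/2}/\log(i+1)$. Since $\sum\tau_i^4<\infty$, the prior is regular by Kakutani's theorem, and its Bayes estimator is admissible by Mandelbaum's theorem. Since $\sum i^{-1/2}\tau_i^2=\infty$, it gives no mass to $E_{-1/4}$. □

## 4. A complete class theorem

**THEOREM 4.1.** *Let $\Theta\subset\ell_2$ be nonempty, and let $\delta$ be admissible on $\Theta$ at sample size $n$. Then $\delta=\delta^\pi_n$ for a prior $\pi$ that is regular, recurrent and compatible with $\Theta$ at $n$. Among regular priors, $\pi$ is unique up to a constant factor.*

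PROOF. Uniqueness is part of Lemma 3.1. By rescaling take $n=1$, and drop $n$ from the notation. For a measure $\rho$ on $\Omega$ write $\rho\otimes P=\rho(d\theta)P^1_\theta(dx)$. For finite measures put $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$.

(i) *Approximating priors.* The set $\Theta_0=\{\theta\in\Theta:R(\theta,\delta)<\infty\}$ is nonempty, since otherwise the estimator 0 would dominate $\delta$. Fix $\theta_0\in\Theta_0$ and $\epsilon>0$. On the Hilbert space $L^2(P_{\theta_0};\ell_2)$ each $R(\theta,\cdot)$ is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous.

The set $\{d:R(\theta_0,d)\le R(\theta_0,\delta)-\epsilon\}$ is weakly compact. By admissibility none of its elements satisfies all the constraints

$$R(\theta,d)\le R(\theta,\delta)+\alpha,\qquad\theta\in\Theta_0,\ \alpha>0.$$

By compactness, the same is true for one $\alpha>0$ and a finite set $S\subset\Theta_0$. Minimize $R(\theta_0,d)$ subject to these finitely many constraints. The value is at least $R(\theta_0,\delta)-\epsilon$, and $\delta$ is strictly feasible, so there are Lagrange multipliers $\lambda_\theta\ge0$, $\theta\in S$. Let $\nu$ be the sum of a unit mass at $\theta_0$ and the masses $\lambda_\theta$. Then $\int R(\theta,\delta^\nu)\,d\nu\ge\int R(\theta,\delta)\,d\nu-\epsilon$.

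Take $\epsilon=4^{-j}$. By (2.1) we obtain finitely supported measures $\nu_j$ on $\Theta$ whose marginal densities satisfy

$$g_j\ge dP_{\theta_0}/d\gamma,\qquad\int\|\delta-\nabla\log g_j\|^2g_j\,d\gamma\le4^{-j}.$$

In particular $E_{\theta_0}\|\delta-\nabla\log g_j\|^2\le4^{-j}$ and $c_j=E_{\theta_0}\log g_j\ge0$. Put $\pi_j=e^{-c_j}\nu_j$ and $m_j=e^{-c_j}g_j$. Then

$$\int\|\delta-\nabla\log m_j\|^2m_j\,d\gamma\le4^{-j}. \tag{4.1}$$

By (2.2), $\log m_j$ converges geometrically fast in $L^2(P_{\theta_0})$, and hence a.e., to a finite limit $\log m$. On almost every coordinate line the derivatives converge locally in $L^2$, so $\nabla\log m=\delta$. We fix versions for which $m_j\to m$ everywhere.

(ii) *A limiting posterior.* Let $J_j=\gamma(dx)\pi_j(d\theta\mid x)$, a probability on $\Omega\times\Omega$. By (3.1) the posterior means of $e^{\pm\theta_l}$ equal $m_j(x\pm e_l)/m_j(x)$, and these converge a.e. Thus $(J_j)$ is tight, and along a subsequence it converges weakly to some $J$. From now on $j$ runs through this subsequence.

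All these measures have $x$-marginal $\gamma$, and bounded continuous functions are dense in $L^1(\gamma)$. Consequently

$$\int a_j(x)\Phi(\theta,x)\,dJ_j\to\int a(x)\Phi(\theta,x)\,dJ \tag{4.2}$$

whenever $a_j\to a$ in $L^1(\gamma)$ and $\Phi$ is bounded and continuous.

(iii) *The limit comes from a prior.* Put $f_{ij}=1\wedge\sqrt{m_i/m_j}$ and

$$K_{ij}=(m_i\wedge m_j)J_j=f_{ij}^2\,(\pi_j\otimes P).$$

Let $\rho_{ij}=(E_\theta f_{ij}^2)\,\pi_j$ be the $\theta$-marginal of $K_{ij}$. For $f\ge0$ we have $E(f-\sqrt{Ef^2})^2\le2\operatorname{Var}f$. Hence (2.2) and (4.1) give

$$H^2(K_{ij},\rho_{ij}\otimes P)\le\frac12\int\|\nabla\log m_i-\nabla\log m_j\|^2(m_i\wedge m_j)\,d\gamma\le4^{-i}+4^{-j}. \tag{4.3}$$

Let $j\to\infty$. By (4.2), $K_{ij}$ converges weakly to $K_i=(m_i\wedge m)J$. Therefore $\rho_{ij}\otimes P$ converges weakly to $\rho_i\otimes P$, where $\rho_i$ is the $\theta$-marginal of $K_i$. Since $H$ is weakly lower semicontinuous,

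$$H^2(K_i,\rho_i\otimes P)\le4^{-i}. \tag{4.4}$$

Let $\mu$ be the $\theta$-marginal of $J$. Write $\rho_i=v_i^2\mu$ with $v_i\ge0$, and let $J=w\,(\mu\otimes P)+J^\perp$ be the Lebesgue decomposition. Then (4.4) reads

$$\int(m_i\wedge m)\,dJ^\perp+\int\Big(\sqrt{(m_i\wedge m)w}-v_i(\theta)\Big)^2d(\mu\otimes P)\le4^{-i}.$$

Letting $i\to\infty$ shows that $J^\perp=0$ and that $v_i(\theta)^2\to m(x)w(\theta,x)$ a.e. So $mw$ is a.e. equal to a finite function $c(\theta)$ of $\theta$ alone.

The measure $\pi=c\mu$ is $\sigma$-finite and satisfies $\pi\otimes P=mJ$. Its marginal is $m\gamma$. Hence $\pi$ is regular, and $\delta^\pi=\nabla\log m=\delta$.

(iv) *Recurrence.* Put $f_i=1\wedge\sqrt{m_i/m}$ and $u_i(\theta)=(E_\theta f_i^2)^{1/2}$. Then $K_i=f_i^2Q$ and $\rho_i=u_i^2\pi$, so $u_i\in L^2(\pi)$. Also $u_i\to1$ $\pi$-a.e. Finally, (4.4) says that $Q[(f_i-u_i)^2]\le4^{-i}$.

(v) *Compatibility.* For finite measures $K,K'$ and $|\Phi|\le1$, the Cauchy–Schwarz inequality gives

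$$K[\Phi]-K'[\Phi]\le2H(K,K')\,K[\Phi^2]^{1/2}+H^2(K,K').$$

Let $\phi$ be a test and put $\alpha=\sup_\Theta E_\eta\phi$. Take $\Phi=b(\theta)(\phi(x)-\alpha)$ with $b:\Omega\to[0,1]$ continuous. Since $\rho_{ij}$ is supported on $\Theta$, we have $(\rho_{ij}\otimes P)[\Phi]\le0$. Using (4.3) and then (4.2), we get

$$K_i[b(\phi-\alpha)]\le2^{1-i}K_i[b]^{1/2}+4^{-i}.$$

Because $K_i$ is finite, this extends to all Borel $b$ with values in $[0,1]$. Take $b=\mathbf 1_A$ with $\pi(A)<\infty$, so that $K_i[b]\le\pi(A)$. Dominated convergence yields $\int_A(E_\theta\phi-\alpha)\,d\pi\le0$, which proves compatibility. □

REMARK. The admissible estimators form a complete class. If $R_n(\theta_0,\delta)<\infty$ for some $\theta_0\in\Theta$, the estimators at least as good as $\delta$ form a closed convex subset of $L^2(P_{\theta_0};\ell_2)$. Its unique point closest to $\theta_0$ is admissible. If there is no such $\theta_0$, first replace $\delta$ by 0.

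## 5. Admissibility of Bayes estimators

Let $I(\pi,\Theta)$ be the set of $n$ at which $\pi$ is regular, recurrent and compatible with $\Theta$. By Lemma 3.2 it is an interval, possibly empty. Let $A(\pi,\Theta)$ be the set of $n$ at which $\pi$ is regular and $\delta_n^\pi$ is admissible on $\Theta$.

**THEOREM 5.1.** *For every prior $\pi$ and every nonempty $\Theta\subset\ell_2$, we have $A(\pi,\Theta)\subset I(\pi,\Theta)$, and the difference of these sets has Lebesgue measure zero.*

The proof rests on the following lemma. For a finitely supported $\nu$ with marginal densities $g_t$, write

$$\Delta_t(\nu)=\int\|\delta_t^\pi-\delta_t^\nu\|^2g_t\,d\gamma_t,$$

with $\Delta_t(0)=0$.

**LEMMA 5.1.** *Let $\pi$ be regular at $s$ and compatible with $\Theta$ at $T>s$. Let $u\in L^2(\pi)$ be nonzero, with $0\le u\le1$ and $\mathcal D_s(u)\le\epsilon$, where $\epsilon>0$. Then there is a finite measure $\nu$ with finite support in $\Theta$ such that*

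$$\int\big|g_t-m_t\,E[u^2\mid X_t=\cdot\,]\big|\,d\gamma_t\le41\epsilon,\qquad s\le t\le T, \tag{5.1}$$

*and, whenever $s<t_1<t_2<T$,*

$$\int_{t_1}^{t_2}\Delta_t(\nu)\,dt\le C\epsilon. \tag{5.2}$$

*The constant $C$ depends only on $s,t_1,t_2$ and $T$.*

PROOF. We write $m_t$ for the continuous version of $m_t(X_t)$ given by Lemma A1 (Appendix), and similarly for other marginal densities.

(i) *Construction of $\nu$.* Let $f=E[u\mid X_s]$, so that $Q[(u-f)^2]\le\epsilon$. Lemma 3.1 applied to $u\pi$ shows that $f>0$ a.e.

Consider the finite measure $\overline{\mathbb P}=u^2Q$, and attach to $\theta$ the integer mark $a=\lfloor\log u(\theta)\rfloor$. Put $\zeta=a-\log f$. If $|\zeta|>2$, then $|\log(f/u)|>1$, and so $(1-f/u)^2>1/3$. Hence $\overline{\mathbb P}(|\zeta|>2)\le3\epsilon$.

The marginal density of $\overline{\mathbb P}$ on $\mathcal F_T$ is $\bar g_T=m_TE[u^2\mid\mathcal F_T]$. The triangle inequality in conditional $L^2$ gives

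$$E_0(\sqrt{\bar g_T}-f\sqrt{m_T})^2\le Q[(u-f)^2]\le\epsilon.$$

Keep finitely many values of the mark and apply Lemma 3.2(a) to each. By sufficiency we obtain a finitely supported measure $\nu'$ on $\Theta\times\mathbb Z$ with the following property. The laws of $(a,(X_t)_{t\le T})$ under $\mathbb P'=\nu'(d\theta,da)P_\theta$ and under $\overline{\mathbb P}$ differ by at most $\epsilon$ in variation norm. If $g_t'$ denotes the marginal density of $\mathbb P'$, then

$$\mathbb P'(|\zeta|>2)\le4\epsilon,\qquad E_0(\sqrt{g'_T}-f\sqrt{m_T})^2\le4\epsilon.$$

Both $g_t'$ and $f^2m_t$ are continuous $P_0$-martingales on $[s,T]$. Since $(\sqrt x-\sqrt y)^2$ is jointly convex, $(\sqrt{g_t'}-f\sqrt{m_t})^2$ is a submartingale. Let $B$ be the event that $g'_t\ge4f^2m_t$ for some $t\in[s,T]$. At the first such time the submartingale is at least $g_t'/4$. Optional stopping therefore gives $\mathbb P'(B)\le16\epsilon$.

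Put $G=\{|\zeta|\le2\}\setminus B$. Obtain $\nu$ from $\nu'$ by deleting the atoms $(\theta,a)$ for which $P_\theta(G)<1/2$. The deleted mass is at most $40\epsilon$, which proves (5.1). We keep the marks during the proof and write $\mathbb P=\nu(d\theta,da)P_\theta$. We may assume $\nu\ne0$.

(ii) *An estimate at a fixed time.* Define

$$\xi_t=f\sqrt{m_t/g_t},\qquad\psi_t=\log\xi_t+\zeta=a+\tfrac12\log(m_t/g_t).$$

The purpose of the mark is that, for each atom, $\psi_t$ is a function of $X_t$ alone, with gradient $\frac12(\delta_t^\pi-\delta_t^\nu)$. By (i) and the submartingale property,

$$\mathbb P[(\xi_t-1)^2]\le C\epsilon,\qquad\mathbb P(|\zeta|>2)\le4\epsilon,\qquad\mathbb P[\xi_t^2]=E_0[f^2m_s]. \tag{5.3}$$

Let $Z_t=(|\psi_t|-3)^+$. On $G$ we have $\xi_t>1/2$, because $g_t\le g_t'$. Hence on $G$ we have $\psi_t>-3$ and $Z_t\le(\log\xi_t-1)^+\le|\xi_t-1|$.

For any random variable $Z$ and any event $G$ of probability at least $1/2$, the triangle inequality gives $EZ^2\le C(\operatorname{Var}Z+E[Z^2\mathbf 1_G])$. Apply this and (2.2) to each atom, and sum over the atoms. The result is

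$$\mathbb P[Z_t^2]\le C(\epsilon+\Delta_t(\nu)). \tag{5.4}$$

Now write

$$\psi_t=(\xi_t-1)+\zeta\mathbf 1\{|\zeta|\le2\}+r_t.$$

On the event $\{|\xi_t-1|\le\frac12,\ |\zeta|\le2\}$ we have $|r_t|\le(\xi_t-1)^2$. Its complement has $\mathbb P$-measure at most $C\epsilon$, and there $|r_t|\le Z_t+5+|\xi_t-1|$. By (5.3), (5.4) and the Cauchy–Schwarz inequality,

$$\mathbb P[|r_t|]\le C\epsilon+C\sqrt{\epsilon\Delta_t(\nu)}.$$

Moreover $2(\xi_t-1)=(\xi_t^2-1)-(\xi_t-1)^2$, and $\mathbb P[\xi_t^2-1]$ does not depend on $t$. So $\Psi(t)=\mathbb P[\psi_t]$ satisfies

$$|\Psi(t)-c|\le C\epsilon+C\sqrt{\epsilon\Delta_t(\nu)},\qquad s<t<T, \tag{5.5}$$

for some number $c$ not depending on $t$.

(iii) *Integration in time.* Apply Lemma A1 to both $\pi$ and $\nu$ at each atom, and use (2.1). This shows that $\Delta_t(\nu)$ is locally integrable on $(s,T)$, and that $\Psi$ is locally absolutely continuous with $\Psi'(t)=-\Delta_t(\nu)/4$.

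Let $\chi$ be smooth, compactly supported in $(s,T)$ and equal to 1 on $[t_1,t_2]$. Put $U=\int\chi^2\Delta_t(\nu)\,dt$, which is finite. Integration by parts and (5.5) give

$$U=8\int\chi\chi'\,(\Psi-c)\,dt\le C\epsilon+C\sqrt{\epsilon U}.$$

Hence $U\le C\epsilon$, which proves (5.2). □

PROOF OF THEOREM 5.1. The inclusion follows from Theorem 4.1, including its uniqueness assertion.

For the rest, it suffices to take $s<T$ in $I(\pi,\Theta)$ and to prove admissibility for a.e. $t\in(s,T)$. Choose $u_j$ as in Definition 3.2 with $\mathcal D_s(u_j)\le2^{-j}$, and let $\nu_j$ be given by Lemma 5.1. By (5.2), $\sum_j\Delta_t(\nu_j)<\infty$ for a.e. $t$. Fix such a $t$. By (5.1) the marginal densities $g_{j,t}$ converge a.e. to $m_t>0$.

Suppose that $R_t(\theta,d)\le R_t(\theta,\delta_t^\pi)$ on $\Theta$. Then (2.1) gives $\int\|d-\delta_t^{\nu_j}\|^2g_{j,t}\,d\gamma_t\le\Delta_t(\nu_j)$. Therefore

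$$\int\|d-\delta_t^\pi\|^2g_{j,t}\,d\gamma_t\le4\Delta_t(\nu_j)\to0.$$

By Fatou's lemma $d=\delta_t^\pi$ a.e. □

Proposition 3.1 now gives a more explicit statement.

**COROLLARY 5.1.** *Let $\Theta$ be convex. For almost every $n$ at which $\pi$ is regular, $\delta_n^\pi$ is admissible on $\Theta$ if and only if $\pi$ is recurrent at $n$ and satisfies* (3.2). *In particular, the posterior mean of any probability measure on $\mathbb R^{\mathbb N}$ is admissible on $E_q$, $q\ge0$, for almost every $n$ at which its marginal is absolutely continuous with respect to $\gamma_n$.*

For nonconvex sets, compatibility can be lost at a finite sample size even though the prior remains regular. The next two constructions use the mechanism of Derrida's (1981) random energy model.

**EXAMPLE 5.1.** Let $\Theta=\{a_je_j:j\ge2\}$ with $a_j=\sqrt{2\log j}$. *The estimator $0$ is admissible on $\Theta$ if and only if $n<1$.*

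This estimator is Bayes for the point mass at the origin, which is always regular and recurrent. Let $n\ge1$, and consider the event that $x_j\le\sqrt n(a_j+1)$ for all $j\ge2$. With $\Phi$ the normal distribution function, its probability under $\gamma_n$ is $\prod_j\Phi(a_j+1)>0$. Under any point of $\Theta$ this probability is multiplied by at most $\Phi(1)/\Phi(a_2+1)<1$. So compatibility fails, and $0$ is inadmissible.

Let $n<1$, and choose $1<p\le2$ with $np<1$. Under $\gamma_n$ the likelihood ratios of the points $a_je_j$ are independent, with mean 1 and $p$th moment $j^{np(p-1)}$. By the inequality of von Bahr and Esseen (1965), their average over $M<j\le2M$ has $p$th absolute central moment $O(M^{(p-1)(np-1)})$. This tends to zero, so compatibility holds, and $0$ is admissible for a.e. $n<1$. By sufficiency, if $0$ is dominated at one sample size, then it is dominated at all larger ones. Hence it is admissible for every $n<1$.

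The words "measure zero" in Theorem 5.1 cannot be improved.

**THEOREM 5.2.** *Let $N\subset(0,\infty)$ have Lebesgue measure zero. There is a probability $\pi$ on the finitely supported sequences such that $R_n(\theta,\delta_n^\pi)=\infty$ for all $n\in N$ and all $\theta\in\ell_2$. Thus, for every $q\ge0$, we have $I(\pi,E_q)=(0,\infty)$ while $A(\pi,E_q)$ is disjoint from $N$.*

PROOF. Since $N$ is null, there are $t_k>0$ and $L_k>1$ with $\sum1/L_k\le1$ such that each $n\in N$ satisfies $|n-t_k|\le1/L_k$ for infinitely many $k$. Take disjoint index sets $I_k$ of sizes $M_k=\lceil\exp(t_kL_k^2/2)\rceil$. Give mass $1/(L_kM_k)$ to $L_ke_j$ for each $j\in I_k$, and put the remaining mass at 0.

Fix $n\in N$ and $\theta\in\ell_2$, and choose $K$ with $P_\theta(m_n(X_n)\le K)\ge1/2$. Consider a large $k$ with $|n-t_k|\le1/L_k$, and write $L=L_k$, $M=M_k$. Positive constants $c$ below do not depend on $k$. For $j\in I_k$,

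$$\delta^\pi_{n,j}=\frac{LV_j}{m_n},\qquad V_j=\frac1{LM}\exp\{Lx_j-nL^2/2\}.$$

The variable $m_n-V_j$ is independent of $x_j$, and it is at most $K$ with probability at least $1/2$. Hence

$$E_\theta(\delta_{n,j}^\pi)^2\ge\frac{L^2}8P_\theta(V_j\ge K).$$

The event $V_j\ge K$ is the event $x_j\ge nL+d$, where $nL^2/2+Ld=\log(KLM)$. The choice of $k$ gives $d=O(1)$. All but at most $L^2\|\theta\|^2\le M/2$ of the indices in $I_k$ satisfy $\theta_j\ge-1/L$. For these, the normal tail estimate gives

$$P_\theta(V_j\ge K)\ge\frac cL\exp\{-nL^2/2-Ld\}=\frac c{KL^2M}.$$

So the block $I_k$ contributes at least $c/(16K)$ to $E_\theta\|\delta_n^\pi\|^2$. There are infinitely many such blocks. □

REMARK. Theorem 5.1 does not decide admissibility at a single prescribed $n\in I(\pi,\Theta)$. We do not know whether interior exceptional points can occur when the risk is finite everywhere. For scale-invariant problems there are no exceptional points, as in the next section.

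## 6. Compound priors

Fix an integer $r\ge0$ and real numbers $p>1/4$ and $\beta>0$. Let $\sigma_i=i^{-p}$, and let $\xi_i$ be independent standard normal variables. Consider the prior

$$\theta=(z_1,\dots,z_r,\ \tau\sigma_1\xi_1,\ \tau\sigma_2\xi_2,\dots),\qquad(z,\tau)\sim\tau^{\beta-1}\,dz\,d\tau\ \text{ on }\mathbb R^r\times(0,\infty). \tag{6.1}$$

This is a power-variance prior of the kind studied by Zhao (2000), with $r$ flat coordinates and an improper hyperprior on the scale. For $p\le1/2$ it gives no mass to $\ell_2$. For the analogous finite-dimensional question see Berger and Strawderman (1996) and Berger, Strawderman and Tang (2005).

**THEOREM 6.1.** *The prior* (6.1) *is regular at every $n$. For every $n>0$ and $q\ge0$, its Bayes estimator is admissible on $E_q$ if and only if*

$$r+\beta\min(1,2p)\le2.$$

PROOF. Dilations preserve $E_q$ and multiply $\pi$ by a constant. So regularity, recurrence and admissibility do not depend on $n$. By Corollary 5.1 it suffices to prove regularity and to decide recurrence at $n=1$. Put $\kappa=\max(1,1/(2p))$ and $d=r+\beta/\kappa$.

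Write $x=(x',x'')$, where $x'$ consists of the first $r$ coordinates, and split the noise $W=W_1$ in the same way. Let $M_{z,\tau}$ be the law of $X=X_1$ given $(z,\tau)$. It is equivalent to $\gamma_1$, because $\sum\sigma_i^4<\infty$.

(i) *Volume growth.* Let

$$\varrho(x)=\max\Big\{\|x'\|,\ \sup_j\big(\|(x''_1,\dots,x_j'')\|-2\sqrt j\big)\Big\}.$$

This is finite $\gamma_1$-a.e., and it is an increasing limit of 1-Lipschitz functions of finitely many coordinates. Given $\tau$, each of $X''_1,\dots,X_j''$ has variance at least $\tau^2j^{-2p}$. So for $R\ge1$ and $j\ge\beta+1$,

$$Q(\varrho\le R)\le CR^r\int_0^\infty\tau^{\beta-1}P\big(\tau j^{-p}\chi_j\le R+2\sqrt j\big)\,d\tau\le CR^rj^{p\beta}\big(R/\sqrt j+2\big)^\beta.$$

Here $\chi_j^2$ is chi-square with $j$ degrees of freedom, and we used $E\chi_j^{-\beta}\le Cj^{-\beta/2}$. Take $j$ fixed if $p\ge1/2$, and $j\asymp R^2$ if $p<1/2$. In both cases $Q(\varrho\le R)\le CR^d$. In particular $\pi$ is regular.

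(ii) *Recurrence when $d\le2$.* Let $h:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1]$ and equal to 0 on $[2,\infty)$. Put $f_k=h(k^{-1}\log(2+\varrho))$ and $u_k=E_\theta f_k$. Then $u_k\in L^2(\pi)$ and $u_k\to1$ a.e. Apply (2.2) to the finite-dimensional approximations of $\varrho$ and pass to the limit. Summing over dyadic ranges of $\varrho$ gives

$$\mathcal D_1(u_k)\le\int\operatorname{Var}_\theta f_k\,d\pi\le\frac C{k^2}\,Q\big[(2+\varrho)^{-2}\mathbf 1\{\varrho\le e^{2k}\}\big]\le\frac Ck.$$

(iii) *Transience when $d>2$.* Let $u\in L^2(\pi)$ with $0\le u\le1$, and let $f=E[u\mid X]$. Put

$$b(z,\tau)=\int f\,dM_{z,\tau},\qquad V(z,\tau)=E[\operatorname{Var}_\theta f\mid z,\tau].$$

Then

$$\iint b^2\tau^{\beta-1}\,dz\,d\tau<\infty,\qquad\iint V\tau^{\beta-1}\,dz\,d\tau\le\mathcal D_1(u).$$

The Gaussian family $M_{z,\tau}$ is continuously differentiable in quadratic mean. Its score for $z$ is $W'$. With $s_i^2=1+\tau^2\sigma_i^2$, its score for $\tau$ is $\sum_i\tau\sigma_i^2s_i^{-2}\{(X_i''/s_i)^2-1\}$. For any $k$, the latter is the conditional expectation given $X$ of

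$$S=\sum_{i\le k}\sigma_i\xi_iW_i''+\sum_{i>k}\tau\sigma_i^2\{(W_i'')^2-1\}.$$

Both $W'$ and $S$ have mean zero given $\theta$. Hence $\|\nabla_zb\|^2\le V$ and $(\partial_\tau b)^2\le V\,ES^2$.

Choose $\lambda>\kappa$ with $d'=r+\beta/\lambda>2$. For $\tau\ge1$ and $k=\lceil\tau^{1/p}\rceil$,

$$ES^2=\sum_{i\le k}i^{-2p}+2\tau^2\sum_{i>k}i^{-4p}\le C\tau^{2\lambda-2}.$$

For $\omega$ in the unit ball of $\mathbb R^r$ and $v\ge1$, put $b_\omega(v)=b(v\omega,v^{1/\lambda})$. (If $r=0$, omit $\omega$.) The derivative bounds give $b_\omega'(v)^2\le CV(v\omega,v^{1/\lambda})$. Changing variables, we find

$$\iint b_\omega'(v)^2v^{d'-1}\,dv\,d\omega\le C\mathcal D_1(u),\qquad\iint b_\omega(v)^2v^{d'-1}\,dv\,d\omega<\infty.$$

The second bound implies $\liminf_{v\to\infty}b_\omega(v)=0$ for a.e. $\omega$. Since $\int_1^\infty v^{1-d'}dv<\infty$, the first bound and the Cauchy–Schwarz inequality then give

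$$\int b(\omega,1)^2\,d\omega\le C\mathcal D_1(u).$$

If $u_j\to1$ a.e., the corresponding functions $b$ tend to 1 pointwise. So $\mathcal D_1(u_j)$ cannot tend to zero. □

For example, take the flat hyperprior on $\tau$, so that $\beta=1$. The sequence analogue of the Bayesian linear smoothing spline ($r=p=1$) is then admissible, while that of the cubic spline ($r=p=2$) is not.

## APPENDIX

Lemma 5.1 needs to know in advance that the integrated risk is finite. In view of Theorem 5.2 this requires proof.

**LEMMA A1.** *Let $\pi$ be regular at every $t\in[s,T]$. Then $m_t(X_t)$ has a continuous, strictly positive version. For $\theta\in\ell_2$ put*

$$\Lambda_t=\log m_t(X_t)-\langle\theta,X_t\rangle+t\|\theta\|^2/2.$$

*If $s<a<b<T$, then $E_\theta\sup_{[a,b]}|\Lambda_t|<\infty$ and*

$$E_\theta\Lambda_a-E_\theta\Lambda_b=\frac12\int_a^bR_t(\theta,\delta_t^\pi)\,dt. \tag{A.1}$$

PROOF. (i) *The equation for $\Lambda$.* By Lemmas 3.1 and 3.2(b), $N_t=m_t(X_t)/m_s(X_s)$ is a $P_0$-martingale with $N_s=1$ and $N_T>0$. The martingale representation theorem gives a continuous positive version of the form

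$$N_t=\exp\Big\{\int_s^t\langle v_r,dX_r\rangle-\frac12\int_s^t\|v_r\|^2dr\Big\},\qquad\int_s^T\|v_r\|^2dr<\infty\ \text{ a.s.}$$

Under the probability $Q/m_s(X_s)$ the path has law $N_TP_0$. By Girsanov's theorem its $i$th coordinate has drift $v_{t,i}$ after time $s$.

Under the same probability, the increments of $W$ after $s$ are Brownian and independent of $(\theta,\mathcal F_s)$. The conditional law of $\theta$ given $\mathcal F_t$ is $\pi_t(\cdot\mid X_t)$. Localize on the $\mathcal F_s$-events where $E[|\theta_i|\mid\mathcal F_s]$ is bounded, and take a right-continuous version of the martingale $\delta^\pi_{t,i}(X_t)$. This martingale is also the drift of the $i$th coordinate in the filtration $(\mathcal F_t)$. Hence $v_t=\delta_t^\pi(X_t)$ almost everywhere. It follows that under $P_\theta$,

$$d\Lambda_t=dM_t-\tfrac12\,d\langle M\rangle_t,\qquad d\langle M\rangle_t=\|\delta_t^\pi(X_t)-\theta\|^2\,dt, \tag{A.2}$$

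where $M$ is a continuous local martingale.

(ii) *Two consequences.* First, $e^\Lambda$ is a positive local martingale. So after any stopping time, the probability that $\Lambda$ ever rises by $x$ is at most $e^{-x}$.

Second, let $U$ be an interval of length $x$. Define $F$ by $F(-\infty)=0$ and $F'(y)=2\int_y^\infty e^{y-w}\mathbf 1_U(w)\,dw$. Then $0\le F\le2x$ and $F''-F'=-2\cdot\mathbf 1_U$. Itô's formula shows that, for a stopping time $\sigma\ge s$ and $b'\le T$,

$$E_\theta\int_{\sigma\wedge b'}^{b'}\mathbf 1_U(\Lambda_t)\,d\langle M\rangle_t\le2x\,P_\theta(\sigma\le b'). \tag{A.3}$$

(iii) *A tail recursion.* For a closed interval $J$ let $p_J(x)=P_\theta(\sup_J|\Lambda_t|\ge x)$. Let $J=[a,b]$ lie in the interior of $J'=[a',b']\subset[s,T]$. Take $x$ so large that $p_{[s,T]}(x)\le1/2$.

The variable $Z=x\wedge(|\Lambda_t|-x)^+$ vanishes with probability at least $1/2$, so $E_\theta Z^2\le2\operatorname{Var}_\theta Z$. As a function of $X_t$, the variable $\Lambda_t$ has gradient $\delta_t^\pi-\theta$. Hence (2.2) gives

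$$x^2P_\theta(|\Lambda_t|\ge2x)\le2T\,E_\theta\big[\|\delta_t^\pi-\theta\|^2\,\mathbf 1\{x<|\Lambda_t|<2x\}\big].$$

Integrate over $J'$, and apply (A.3) with $\sigma$ the first time in $J'$ at which $|\Lambda_t|\ge x$. This yields

$$\int_{J'}P_\theta(|\Lambda_t|\ge2x)\,dt\le\frac{8T}x\,p_{J'}(x).$$

So there are $t'\in[a',a]$ and $t''\in[b,b']$ at which the integrand is at most $Cp_{J'}(x)/x$.

If $\Lambda$ reaches $3x$ during $J$, then either $\Lambda_{t'}\ge2x$ or $\Lambda$ rises by $x$ after $t'$. If $\Lambda$ falls to $-3x$ or below during $J$, then either $\Lambda_{t''}\le-2x$ or $\Lambda$ rises by $x$ after the first such time. Therefore

$$p_J(3x)\le\frac Cx\,p_{J'}(x)+2e^{-x}.$$

Applying this twice, with three nested intervals, gives $p_J(x)=O(x^{-2})$. Thus $\sup_J|\Lambda_t|$ is integrable. Finally, localize $M$ in (A.2), take expectations, and pass to the limit by dominated and monotone convergence. This gives (A.1). □
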